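# Singular Kullback–Leibler projections and the failure of a permutation test for mean survival times of the uncured

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mean survival times of the uncured in two groups can be compared by fitting a logistic-Cox cure model to each group and calibrating the studentized difference by permutation. The permuted samples come from a mixture for which the model is misspecified. Dobler and Musta stated that the test is nevertheless asymptotically exact, provided that this mixture has a unique Kullback–Leibler projection onto the model. We show that uniqueness is neither automatic nor sufficient. In a balanced randomized trial with identical latency distributions and arbitrarily light independent censoring before the cure threshold, there can be any finite number of projections, each with a prescribed singularity of finite order. We deduce that there is a fixed trial, satisfying the null hypothesis and all their assumptions, in which the permutation test rejects with probability tending to one at every nominal level, while the Wald test is asymptotically exact. Here the bootstrap variances are computed exactly or from a growing number of replicates. Adding a nonsingularity assumption does not give uniform control of the level.

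## 1. Introduction

When some patients never experience the event of interest, a treatment may change the chance of cure, the survival of the uncured, or both. Dobler and Musta [4] summarize the second component by the mean survival time of the uncured. In Part II of their work they condition on covariates by means of the logistic-Cox mixture cure model [12, 15]. They propose a Wald test and a permutation test, both studentized by a bootstrap standard error. All statements and numbers that we quote from [4] refer to the preprint of July 2023.

Studentized permutation tests are exact under exchangeability and often remain asymptotically valid without it [9]. The general theory of Chung and Romano [2] requires asymptotic linearity of the estimator at the two sampled distributions and also at their mixture. For cure models this is a substantial requirement, because a mixture of two logistic-Cox laws is in general not a logistic-Cox law. Theorem 4 and Corollary 4 of [4] assert asymptotic normality of the permutation distribution under one assumption on the mixture: its Kullback–Leibler projection onto the model is unique. The authors leave open whether uniqueness can fail, and they report numerical experience consistent with it. In their simulations, permutation brought no clear gain over the Wald test, and they name misspecification as a possible reason.

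One may therefore ask how irregular a mixture of only two logistic-Cox laws can be. Classical results on misspecified likelihoods assume a nonsingular Hessian in addition to uniqueness [18]. For the ordinary Cox model, concavity makes these conditions mild [10]. Singular information is known to cause slow and mixed rates [13, 14], for example in overfitted mixtures [5] and for Fréchet means [6]. Many local optima can arise in least squares fits of a logistic curve [1], and some parametric cure likelihoods are unbounded [17]. It is also known that a bootstrap variance may diverge [7], and that overestimation of this kind makes Wald tests conservative [8]. To our knowledge, none of this literature decides whether multiple or singular projections occur for pooled logistic-Cox data.

We answer this question within a narrow class of randomized trials, whose arms differ only in the slope of the logistic component.

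- The pooled law can have any finite number of projections. At each of them, the profile likelihood can be prescribed to any finite order, in coordinates that include the mean survival time.
- Under all assumptions of [4], the permuted difference of mean survival times can be of exact order $n^{-3/(8k-2)}$, for any integer $k\ge2$. Hence Theorem 4 of [4] does not hold as stated, and no other fixed polynomial rate can replace $n^{-1/2}$ in it.
- In these trials the bootstrap standard error of the permuted difference is of still larger order. The permutation critical values tend to zero and the type I error tends to one.
- The worst-case type I error tends to one even over trials with a unique and nonsingular projection.

Section 2 describes the trials and the tests. Section 3 contains the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2. Model and notation

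We observe two independent samples, each consisting of $n$ i.i.d. copies of $(Y,\Delta,X,Z)$. Here $Y=\min(T,C)$, $\Delta=1\{T\le C\}$, $X\in\mathbb R^d$ and $Z\in\mathbb R$. Let $\phi(\eta)=e^\eta/(1+e^\eta)$. The logistic-Cox model with cure threshold 1 is
$$
\Pr(T<\infty\mid X,Z)=\phi(a+b^TX),\qquad
S_u(t\mid Z)=\exp\{-\Lambda(t)e^{\beta Z}\}\,1\{t<1\},
$$
where $S_u$ is the conditional survival function of the uncured and $\Lambda(1):=\Lambda(1-)<\infty$. Write $\xi=(a,\beta,\Lambda)$. The mean survival time of the uncured at $Z=z$ is
$$
\mu_z(\xi)=\int_0^1\exp\{-\Lambda(t)e^{\beta z}\}\,dt,
$$
and $m_z$ denotes its difference between the two arms.

For $\delta\in(0,1)$, a pair of laws $(P_1,P_2)$ from this model is a *$\delta$-trial* if the following conditions hold.

- (T1) The vector $(X,Z)$ has the same finitely supported law in both arms, and $\operatorname{Var}(X)$ and $\operatorname{Var}(Z)$ are positive definite.
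- (T2) In both arms, $C$ is uniform on $[0,1/\delta]$ and independent of $(T,X,Z)$.
- (T3) In both arms, $a=0$, $\beta=1$ and $\Lambda(t)=t$. We denote this value of $\xi$ by $\xi^0$.

Thus $\Pr(C<1)=\delta$, and $m_z=0$ for every $z$. Every $\delta$-trial satisfies conditions (I1)–(I4) and (A1)–(A4) of [4]. Indeed, the covariates are bounded and nondegenerate, cure probabilities lie in $(0,1)$, and follow-up extends beyond the threshold. Also, $\Lambda$ is smooth, strictly increasing and bounded, the latency has an atom at the threshold, and $Y$ has no atom before it.

### Likelihood and projections

Replace $Y$ by $\min(Y,1)$, and put $D=\Delta1\{Y<1\}$ and $\eta=a+b^TX$. For a law $P$ of one observation, let $F_P(A)=P(D=1,Y\in A)$. Writing $Pf$ for an expectation, define
$$
\begin{aligned}
L_P(\xi,b)=P\big[&\Delta\{\log\phi(\eta)-\Lambda(Y)e^{\beta Z}\}+D\{\log\lambda(Y)+\beta Z\}\\
&+(1-\Delta)\log\{1-\phi(\eta)+\phi(\eta)S_u(Y\mid Z)\}\big],
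\end{aligned}
$$
where $d\Lambda=\lambda\,dF_P$. The profile likelihood is $M_P(b)=\sup_\xi L_P(\xi,b)$.

Up to an additive constant, $L_P$ is the criterion in Appendix A of Part II of [4], including its treatment of the atom at the threshold. For an empirical measure, its maximizers are the nonparametric maximum likelihood estimators. For the pooled law $\bar P=(P_1+P_2)/2$, they are the Kullback–Leibler *projections*. We write $\bar M=M_{\bar P}$, and call a projection *nonsingular* if the Hessian of $\bar M$ at its slope is negative definite.

### The tests

Let $\hat\mu(P)$ be the value of $\mu_z$ at a maximizer of $L_P$, with ties broken by any measurable rule. If there is no maximizer, or no event at the threshold, then $\hat\mu(P)$ may be any number in $[0,1]$.

With $\mathbb P_1,\mathbb P_2$ the empirical measures of the two samples, put
$$
\hat m_z=\hat\mu(\mathbb P_1)-\hat\mu(\mathbb P_2),\qquad t_n=\hat m_z/\hat s .
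$$
Here $\hat s^2$ is the bootstrap variance of $\hat m_z$ under resampling with replacement within each sample, and $t_n=0$ if $\hat s=0$. Throughout, $\hat s^2$ is either the exact bootstrap variance or the sample variance of $B_n\to\infty$ replicates.

Let $\hat m_z^\pi$, $\hat s^\pi$ and $t_n^\pi$ be the same quantities after a uniform random permutation $\pi$ of the $2n$ observations. The permutation test of level $\alpha$ rejects $m_z=0$ when $t_n\notin[q^\pi_{\alpha/2},q^\pi_{1-\alpha/2}]$, where $q^\pi$ is the conditional quantile function of $t_n^\pi$ given the data. The corresponding confidence interval is $[\hat m_z-q^\pi_{1-\alpha/2}\hat s,\ \hat m_z-q^\pi_{\alpha/2}\hat s]$.

## 3. Projections, asymptotics, and random permutation

In this section $\delta_0>0$ is an absolute constant, $\delta\in(0,\delta_0]$ is arbitrary, and $\mathbf 1=(1,\dots,1)^T$.

### The pooled likelihood

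The first result shows that the local shape of the pooled likelihood can be chosen freely, at several points simultaneously.

**Theorem 1.** *Let $d,K,r\ge1$ be integers. Let $H_1,\dots,H_K$ be polynomials on $\mathbb R^d$ with $H_j(0)=0$ and $H_j(v)\ge c|v|^r$ near $0$, for some $c>0$. There are a $\delta$-trial and a value $z\in\{0,1\}$ in the support of $Z$ with the following properties.*

*a) For each $b$, the function $L_{\bar P}(\cdot,b)$ has a unique maximizer $\xi_{\bar P}(b)$. The functions $\bar M$ and $\bar\mu(b)=\mu_z(\xi_{\bar P}(b))$ are smooth.*

*b) The law $\bar P$ has exactly $K$ projections. Their slopes are $\bar b_j=j\mathbf 1$, and the mean survival times $\bar\mu(\bar b_j)$ are distinct.*

*c) Near $\bar b_j$ there is a smooth chart $\Phi_j$, with $\Phi_j(\bar b_j)=0$ and first coordinate $\{\bar\mu(b)-\bar\mu(\bar b_j)\}/c_1$, such that*
$$
\bar M(\bar b_j)-\bar M(b)=\varepsilon e^{-N\mathbf 1^Tb}\big\{H_j(\Phi_j(b))+O(|b-\bar b_j|^{r+1})\big\}.
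$$
*Here $c_1\neq0$ and $\varepsilon,N>0$ are constants.*

The construction uses small covariate cells with a high hazard and a fitted probability of being uncured close to 0 or 1. Apart from a linear term, such a cell contributes approximately a multiple of $e^{-|b^Tx|}$ to the likelihood. Early censoring allows this multiple to have either sign. Finitely many cells therefore approximate any polynomial in $(e^{-b_1},\dots,e^{-b_d})$, up to a positive factor. Brouwer's theorem then makes the match exact to order $r$.

### Inference via random permutation

We apply Theorem 1 with $K=1$ and $H_1(u,v)=(u^2+v^4)^k$. The curvature in the direction of the mean survival time $u$ is then governed by the fitted value of the other coordinate $v$. Resamples in which $v$ happens to be small produce large values of $u$, and they dominate the bootstrap variance.

**Theorem 2.** *For every integer $k\ge2$ there are a $\delta$-trial with $d=2$, whose pooled law has a unique projection, and a value $z\in\{0,1\}$ in the support of $Z$, such that as $n\to\infty$:*

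*a) $t_n$ converges in distribution to $\mathcal N(0,1)$;*

*b) $n^{3/(8k-2)}\hat m_z^\pi$ converges in distribution to a law without atoms, so that $\sqrt n\,|\hat m_z^\pi|\to\infty$ in probability;*

*c) $n^{3/(8k-2)}\hat s^\pi\to\infty$ and $t_n^\pi\to0$ in probability.*

These limits refer to the joint randomness of the data and the resampling. Part b) contradicts Theorem 4 of [4] and involves no variance estimator. Part c) contradicts Corollary 4 of [4].

**Corollary 1.** *In the trial of Theorem 2, for every $\alpha\in(0,1)$, the permutation test rejects the true hypothesis $m_z=0$ with probability tending to one. The coverage of the permutation interval tends to zero. The rejection probability of the Wald test tends to $\alpha$.*

A natural response is to assume nonsingularity as well. The next result shows that this cannot make the test uniformly valid.

**Theorem 3.** *The trial in Theorem 2 can be chosen as the total variation limit of a sequence of $\delta$-trials, indexed by $l\ge1$, that differ from it only in their covariate probabilities and have unique, nonsingular projections. If $\alpha_{n,l}$ is the rejection probability of the level $\alpha$ permutation test in trial $l$, then*
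$$
\lim_{n\to\infty}\alpha_{n,l}=\alpha\quad\text{for every }l,\qquad\qquad\lim_{n\to\infty}\sup_l\alpha_{n,l}=1 .
$$

**Remark 1.** The gap in [4] is step c) of the proof of its Lemma 4. There, invertibility of the derivative of the score is carried over from Lu [11] to the pooled law. Under correct specification this derivative is minus an information operator. Under $\bar P$ that identity is lost, and Theorem 1 shows that the derivative can be singular at a unique maximizer. The general theorem on permuted Z-estimators in [4] assumes invertibility and is not contradicted.

**Remark 2.** Corollary 1 has a consequence for a fixed number $B$ of bootstrap replicates. Given $\alpha$ and $\gamma>0$, the lower limit of the rejection probability is at least $1-\gamma$ for all sufficiently large $B$. Otherwise, a diagonal sequence $B_n\to\infty$ would contradict the corollary. We do not determine how large $B$ must be.

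## 4. Discussion

Some censoring before the threshold is necessary for these examples. Without it the cure status is observed, and the likelihood splits into a logistic part and a Cox part. After profiling out $\Lambda$, both are concave with negative definite Hessians. Theorem 1 shows that no bound of the form $\Pr(C<1)\le\delta$, with $\delta>0$, preserves uniqueness or nonsingularity. Randomization, a common censoring law and a common latency do not preserve them either.

The examples are worst cases. They use rare and extreme covariate values, and the sample sizes at which the limits become visible may be very large. We do not claim that they explain the simulations in [4] or affect its data analyses. They show that the validity of the permutation test needs a condition on the curvature of the pooled likelihood, even when both groups follow the model exactly.

## Appendix A: Proofs

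The covariates will take the values $(0,0)$, $(0,1)$ and $(x,\zeta)$ for $x\in\mathcal X$, where $\zeta>1$ and $\mathcal X\subset\mathbb R^d$ is finite. The sample space then consists of finitely many copies of $[0,1]$, one for each value of $(\Delta,X,Z)$.

For a signed measure $h$, let $\|h\|$ be the sum over these copies of $\sup_I|h(I)|$, where $I$ ranges over intervals. Let $\mathbb D$ be the completion under this norm. If $f$ has supremum and variation at most 1 on each copy, then $|hf|\le C\|h\|$. Hence $hf$ is defined for all $h\in\mathbb D$.

Suppose that signed measures $h_n$ converge to $h$ in $\mathbb D$, and that $f_n\to f$ uniformly with uniformly bounded variations. Then
$$
h_n[f_n1_I]\to h[f1_I]\quad\text{uniformly in }I. \tag{1}
$$
To see this, replace $h_n$ and $h$ by a fixed $h_m$, at a cost $C(\|h_n-h_m\|+\|h-h_m\|)$. Then let $n\to\infty$, followed by $m\to\infty$.

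We regard $\xi$ as an element of $\mathbb R^2\times B[0,1]$, where $B[0,1]$ is the space of bounded Borel functions with the supremum norm. Let $P^0$ be the law given by (T2) and (T3) when $X=0$ and $Z$ is uniform on $\{0,1\}$.

### Profiling out the intercept and the latency

We use the EM map [3, 12, 15] with $b$ held fixed. Given $(\xi,b)$, put
$$
w=\Delta+(1-\Delta)1\{Y<1\}\,\phi\big(\eta-\Lambda(Y)e^{\beta Z}\big),\qquad
R^{(j)}(t,\beta')=P\big[wZ^je^{\beta'Z}1\{Y\ge t\}\big].
$$
Define $\Psi_P(\xi,b)=(a',\beta',\Lambda')$ by
$$
P\phi(a'+b^TX)=Pw,\qquad
P[DZ]=\int\frac{R^{(1)}}{R^{(0)}}(t,\beta')\,dF_P(t),\qquad
d\Lambda'=\frac{dF_P}{R^{(0)}(\cdot,\beta')}. \tag{2}
$$

**Lemma 1.** *There are absolute constants $\delta_0,C_0>0$ with the following property. For $\delta\le\delta_0$ and any $\zeta,\mathcal X$, there is a $\|\cdot\|$-neighbourhood $\mathcal U$ of $P^0$ among the probability measures such that, for all $P,Q\in\mathcal U$ and $b\in\mathbb R^d$:*

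*a) The function $L_P(\cdot,b)$ has a unique maximizer $\xi_P(b)$. It is a fixed point of $\Psi_P(\cdot,b)$, at which $\|\partial_\xi\Psi_P\|\le C_0\delta\le1/2$. Moreover, $\xi_{P^0}(b)=\xi^0$.*

*b) We have $\nabla M_P(b)=P[X\{w-\phi(\eta)\}]$, evaluated at $(\xi_P(b),b)$. Both $\xi_P(b)$ and $\nabla M_P(b)$ are $C^\infty$ in $(P,b)$ when measures carry the total variation norm.*

*c) We have $\|\xi_P(b)-\xi_Q(b)\|+|\nabla M_P(b)-\nabla M_Q(b)|\le C\|P-Q\|$, with $C$ independent of $P,Q,b$.*

*d) Let $P_n=P+s_nh_n\in\mathcal U$, where $s_n\to0$, $h_n\to h$ in $\mathbb D$, and let $b_n\to b$. Then*
$$
\frac{\xi_{P_n}(b_n)-\xi_P(b_n)}{s_n}\to\dot\xi h,\qquad
\frac{\nabla M_{P_n}(b_n)-\nabla M_P(b_n)}{s_n}\to\mathcal Lh,
$$
*where $\dot\xi$ is linear with norm bounded uniformly in $(P,b)$, and*
$$
\mathcal Lh=h[X\{w-\phi(\eta)\}]+P[X\,\partial_\xi\{w-\phi(\eta)\}]\,\dot\xi h. \tag{3}
$$

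*Proof.* *Step 1: contraction.* In this step all constants are absolute. Take the radius of $\mathcal U$ to be at most $\delta(1+\zeta)^{-2}e^{-4\zeta}$.

Consider any weight $w\in[0,1]$ that equals $\Delta$ outside the set $\{\Delta=0,Y<1\}$. This set has probability $O(\delta)$. Uniformly in $t\in[0,1]$, $\beta'\in[0,2]$ and $j\le2$, we have
$$
R^{(j)}(t,\beta')=R_*^{(j)}(t,\beta')+O(\delta),\qquad
R_*^{(j)}(t,\beta')=\tfrac14\sum_{z=0,1}z^je^{\beta'z}\exp(-te^z).
$$
Similarly,
$$
F_P([0,t])=\int_0^tR_*^{(0)}(s,1)\,ds+O(\delta),\qquad
P[DZ]=\int_0^1R_*^{(1)}(s,1)\,ds+O(\delta),
$$
and $Pw=1/2+O(\delta)$.

The right side of the second equation in (2) is nondecreasing in $\beta'\in\mathbb R$. Its derivative is an integrated weighted variance of $Z$, and is bounded below on $[0,2]$. At $\beta'=1$ the two sides differ by $O(\delta)$. The left side of the first equation is increasing, equals $\phi(a')+O(\delta)$, and has derivative bounded below on $[-1,1]$, uniformly in $b$. For small $\delta_0$, the system (2) therefore has a unique solution, and this solution is within $O(\delta)$ of $\xi^0$. In particular it lies in the closed set
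$$
\mathcal K=[-1,1]\times[0,2]\times\{\Lambda\text{ nondecreasing},\ 0\le\Lambda\le2\}.
$$

By the same lower bounds, changing $w$ to $\tilde w$ changes the solution by at most $CP[(1+Z)e^{2Z}|w-\tilde w|]$. For $\xi,\tilde\xi\in\mathcal K$, the corresponding weights satisfy
$$
|w-\tilde w|\le C(1+Z)e^{2Z}\,1\{\Delta=0,Y<1\}\,\|\xi-\tilde\xi\|.
$$
This estimate does not use monotonicity of $\Lambda$. Hence $\Psi_P(\cdot,b)$ has Lipschitz constant and derivative norm at most $C_0\delta\le1/2$ on $\mathcal K$. Let $\xi_P(b)$ be its fixed point.

*Step 2: global maximality.* Let $L_P(\xi,b)>-\infty$, and compute $w$ at $(\xi,b)$. Convexity of $\log(1+e^x)$ gives $L_P(\xi',b)-L_P(\xi,b)\ge\mathcal Q(\xi')-\mathcal Q(\xi)$, where $\eta'=a'+b^TX$ and
$$
\mathcal Q(\xi')=P[w\eta'-\log(1+e^{\eta'})]+\beta'P[DZ]+\int\{\log\lambda'-\lambda'R^{(0)}(\cdot,\beta')\}\,dF_P .
$$
Maximizing pointwise in $\lambda'$, and then in $(a',\beta')$, shows that $\Psi_P(\xi,b)$ is the unique maximizer of $\mathcal Q$. Thus each iteration of $\Psi_P$ strictly increases $L_P$, except at a fixed point. The iterates converge to $\xi_P(b)$. Their densities $1/R^{(0)}$ converge uniformly, so their likelihoods converge as well. Hence $\xi_P(b)$ is the unique maximizer. The information inequality gives $\xi_{P^0}(b)=\xi^0$, and a) follows.

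*Step 3: smoothness.* The map $\Psi$ is composed of integrations against $P$, smooth pointwise operations on bounded functions, and solutions of scalar equations with nonzero derivative. Integration is bounded and bilinear for the total variation and supremum norms. So $\Psi$ is smooth in $(P,\xi,b)$, and the implicit function theorem applies to its fixed point.

Next, uniformly in $\xi$,
$$
L_P(\xi,b')-L_P(\xi,b)=(b'-b)^TP[X\{w-\phi(\eta)\}]+O(|b'-b|^2).
$$
Taking $\xi=\xi_P(b)$ and $\xi=\xi_P(b')$ bounds $M_P(b')-M_P(b)$ from below and above. This proves b).

*Step 4: dependence on $P$ in $\|\cdot\|$.* For $\xi\in\mathcal K$, the weight $w$ is monotone on each copy of $[0,1]$. The functions $R^{(j)}$ are monotone in $t$, and $R^{(0)}$ is bounded below. Hence all integrands in (2) have uniformly bounded supremum and variation, and
$$
\|\Psi_P(\xi,b)-\Psi_Q(\xi,b)\|\le C\|P-Q\|.
$$
The contraction property and b) now give c).

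For d), put $\xi_n=\xi_{P_n}(b_n)$ and $\tilde\xi_n=\xi_P(b_n)$. Continuous differentiability in $\xi$ gives
$$
\{I-\partial_\xi\Psi_P+o(1)\}(\xi_n-\tilde\xi_n)=\Psi_{P_n}(\xi_n,b_n)-\Psi_P(\xi_n,b_n).
$$
Divide by $s_n$ and consider the right side. By (1), the difference quotients of $Pw$, $P\phi(a'+b_n^TX)$, $P[DZ]$ and $R^{(j)}$ converge, uniformly in $t$, $a'\in[-1,1]$ and $\beta'\in[0,2]$. For the integrals in (2), use (1) again in
$$
s_n^{-1}\Big(\int f_n\,dF_{P_n}-\int\tilde f_n\,dF_P\Big)=\int f_n\,dF_{h_n}+\int s_n^{-1}(f_n-\tilde f_n)\,dF_P .
$$
The mean value theorem for the two scalar equations then shows that the difference quotient of $\Psi$ converges. Its limit is linear in $h$, with uniformly bounded norm. Inverting $I-\partial_\xi\Psi_P$ gives $\dot\xi$. Formula (3) follows from b) and (1). ∎

### The contribution of rare covariate cells

Let $P_{x,\nu}$ be the law of an observation with covariates $(x,\zeta)$, probability $\nu$ of being uncured, and censoring and latency as in (T2) and (T3). It is affine in $\nu$. With $S(y)=\exp(-ye^\zeta)$, define $k_\nu$ up to a constant by
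$$
k_\nu'(\eta)=\{\nu-\phi(\eta)\}\,\omega(\eta),\qquad
\omega(\eta)=1-\delta+\delta\int_0^1\frac{1-S(y)}{1+S(y)e^\eta}\,dy. \tag{4}
$$
The function $\omega$ is decreasing and lies in $[1-\delta,1]$. Put
$$
k_+(\eta)=k_{3/4}(\eta),\qquad k_-(\eta)=k_{1/4}(-\eta),\qquad\sigma(\eta)=\log(1+e^{-\eta}).
$$

**Lemma 2.** *After decreasing $\delta_0$, for each $\delta\le\delta_0$ there are $z\in\{0,1\}$, $\zeta>1$ and smooth functions $q_\nu$, affine in $\nu$, with the following properties.*

*a) For any finite $\mathcal X$, let $P^\varepsilon=P^0+\varepsilon\sum_x\rho_x(P_{x,\nu_x}-P^0)$. As $\varepsilon\downarrow0$,*
$$
\frac{\nabla M_{P^\varepsilon}(b)}{\varepsilon}\to\nabla\sum_x\rho_xk_{\nu_x}(b^Tx),\qquad
\frac{\mu_z(\xi_{P^\varepsilon}(b))-\mu_z(\xi^0)}{\varepsilon}\to\sum_x\rho_xq_{\nu_x}(b^Tx).
$$
*Both limits hold locally uniformly in $b$ together with all derivatives, and the first also holds uniformly on $\mathbb R^d$. They are uniform over bounded weights $\rho_x\ge0$.*

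*b) Every derivative of $q_\nu$ of positive order is $O(e^{-|\eta|})$, and $q_{3/4}'(0)\ne0$.*

*c) For suitable additive constants, $k_\pm(\eta)=-c_\pm\eta+r_\pm(\eta)$ with $c_\pm>0$. There are $A_\pm>0$ such that*
$$
r_\pm(\eta)=\pm A_\pm e^{-\eta}+O(e^{-2\eta}),\qquad\eta\ge0, \tag{5}
$$
*and every derivative of the remainder is also $O(e^{-2\eta})$. On all of $\mathbb R$,*
$$
|r_\pm|\le C\sigma,\qquad r_-\le-(1-\delta)\sigma. \tag{6}
$$

*Proof.* a) Evaluate $w$ at $\xi^0$ and condition on $C$. Write $S=S_u(C\mid\zeta)$ and $\phi=\phi(\eta)$, with $\eta=b^Tx$. Under $P_{x,\nu}$, the conditional mean of $w-\phi$ is
$$
\nu(1-S)+\{1-\nu(1-S)\}\frac{\phi S}{1-\phi+\phi S}-\phi=(\nu-\phi)\frac{1-S}{1+Se^\eta}.
$$
So $P_{x,\nu}[w-\phi]=k_\nu'(\eta)$. Since $X=0$ under $P^0$, the first limit follows from Lemma 1 b) and c).

The second limit follows by differentiating the fixed point equation at $\varepsilon=0$. This gives
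$$
q_\nu(\eta)=\dot\mu_z(I-J)^{-1}v_\nu(\eta).
$$
Here $\dot\mu_z$ is the derivative of $\mu_z$ at $\xi^0$, and $J=\partial_\xi\Psi_{P^0}(\xi^0,b)$, which does not depend on $b$. The vector $v_\nu(b^Tx)$ is the derivative of $P\mapsto\Psi_P(\xi^0,b)$ at $P^0$ in the direction $P_{x,\nu}-P^0$.

b) At $(P^0,\xi^0)$ we have $dF_{P^0}=R^{(0)}dt$ and $E:=R^{(1)}/R^{(0)}\in(0,1)$. By (2), perturbations $\dot R^{(j)}$ of the risk set functions produce
$$
\dot\beta=-\frac{\int_0^1(\dot R^{(1)}-E\dot R^{(0)})\,dt}{\int_0^1E(1-E)R^{(0)}\,dt},\qquad
\dot\Lambda(t)=-\int_0^t\Big(\frac{\dot R^{(0)}}{R^{(0)}}+E\dot\beta\Big)ds. \tag{7}
$$
Define
$$
V(t)=\delta\int_t^1\{1-\nu+\nu S(y)\}\,\phi'(\eta-ye^\zeta)\,dy .
$$
The first component of $v_\nu'(\eta)$ is $4\{V(0)-\phi'(\eta)\}$. The other two are given by (7) with $\dot R^{(j)}=\zeta^je^\zeta V$. The exponential bounds follow, with constants depending on $\zeta$. At $\eta=0$ we have $V(t)\le e^{-\zeta}\exp(-te^\zeta)$. Hence, with $e_a=(1,0,0)$,
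$$
v_\nu'(0)=-e_a+O(\zeta e^{-\zeta}).
$$

Since $\dot\mu_ze_a=0$ and $\|J\|\le C_0\delta$,
$$
\dot\mu_z(I-J)^{-1}e_a=\dot\mu_zJe_a+O(\delta^2).
$$
The last two components of $Je_a$ are given by (7) with
$$
\dot R^{(j)}(t)=P^0\big[(1-\Delta)1\{t\le Y<1\}Z^je^Z\phi'(-Ye^Z)\big].
$$
In particular, $\dot R^{(0)}(t)\ge c\delta(1-t)$ for an absolute $c>0$. The resulting perturbation of $\Lambda(t)e^{\beta z}$ is
$$
-e^z\int_0^t\Big\{\frac{\dot R^{(0)}}{R^{(0)}}+(E-z)\dot\beta\Big\}ds .
$$
Choose $z=0$ if $\dot\beta\ge0$, and $z=1$ otherwise. Then $(E-z)\dot\beta\ge0$, so $\dot\mu_zJe_a\ge c'\delta$ for an absolute $c'>0$. For small $\delta_0$, the number $\dot\mu_z(I-J)^{-1}e_a$ is therefore positive. It does not depend on $\zeta$, so $q'_{3/4}(0)<0$ for all large $\zeta$.

c) By (4), both $k_\pm'$ are analytic functions of $e^{-\eta}$ near $e^{-\eta}=0$. Expanding $k_+'$ gives $c_+=(1-\delta)/4$ and
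$$
A_+=\frac\delta4\int_0^1\{\exp(ye^\zeta)-1\}\,dy-(1-\delta),
$$
which is positive for large $\zeta$. With $c_-=\omega(-\infty)/4$,
$$
r_-'(\eta)=\tfrac14\{\omega(-\infty)-\omega(-\eta)\}+\phi(-\eta)\omega(-\eta)\ge(1-\delta)\phi(-\eta).
$$
Hence $A_-\ge1-\delta$. Also $|r_\pm'(\eta)|\le C\phi(-\eta)$ on $\mathbb R$. Integration from $\eta$ to $\infty$ gives (5) and (6). ∎

From now on, $\delta$, $z$ and $\zeta$ are fixed as in Lemma 2. We call $P\in\mathcal U$ *separated* if $M_P$ has a unique maximizer $b_P$ and $\limsup_{|b|\to\infty}M_P(b)/|b|<0$. We call it *regular* if, in addition, $\nabla^2M_P(b_P)$ is negative definite. Let $\mathbb G_P$ denote the $P$-Brownian bridge, a tight Gaussian element of $\mathbb D$.

### Proof of Theorem 1

The *jet* of a function at a point will mean the vector of its derivatives of orders $0,\dots,r$. Put
$$
s(b)=(e^{-b_1},\dots,e^{-b_d}),\qquad \mathbf Ab=(\mathbf 1^Tb,b_2,\dots,b_d),\qquad\mathcal C=[1/2,K+1]^d .
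$$

*Step 1: a target polynomial.* By Hermite interpolation, there is a finite-dimensional space $\mathcal P$ of polynomials such that taking the jets of $g\circ s$ at $\bar b_1,\dots,\bar b_K$ maps $g\in\mathcal P$ bijectively onto all $K$-tuples of jets. Choose $p_0\in\mathcal P$ such that $p_0\circ s$ has the jet of $H_j(\mathbf A(b-\bar b_j))$ at each $\bar b_j$.

Let $2m$ exceed $r$ and all degrees in $\mathcal P$, and put
$$
p(s)=p_0(s)+C\prod_{j=1}^K|s-s(\bar b_j)|^{2m}.
$$
The added term does not change the jets. By the assumption on $H_j$, the polynomial $p_0$ is positive in a punctured neighbourhood of each $s(\bar b_j)$. For large $C$, the polynomial $p$ is therefore positive except at these $K$ points, and it grows like $|s|^{2mK}$.

There are $\iota>0$ and disjoint open balls $O_j\subset\mathcal C$, centred at $\bar b_j$, with the following property.

(∗) Suppose that $G$ and $\Phi_j$ are within $\iota$ of $p\circ s$ and $\mathbf A(\cdot-\bar b_j)$ in $C^{r+1}(\mathcal C)$. Suppose also that $\Phi_j(\bar b_j)=0$ and that $G-H_j\circ\Phi_j$ has zero jet at $\bar b_j$. Then $\Phi_j$ is a chart on $O_j$, and $G>0$ on $O_j\setminus\{\bar b_j\}$.

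Indeed, Taylor's theorem gives $G(b)\ge c|b-\bar b_j|^r-C|b-\bar b_j|^{r+1}$ near $\bar b_j$, with uniform constants.

Let $O=\bigcup_jO_j$. Fix a closed ball $\mathcal B$ around $0$ in $\mathcal P$ so small that every $g\in\mathcal B$ satisfies
$$
\|g\circ s\|_{C^{r+1}(\mathcal C)}<\iota/2,\qquad(p+g)(s(b))>0\quad\text{for all }b\notin O. \tag{8}
$$
The second requirement can be met because $p$ has larger degree than $g$. All estimates below are uniform in $g\in\mathcal B$. We shall choose constants $\rho_0,N,\theta,\Gamma,\varepsilon$ in this order, independently of $g$.

*Step 2: the cells.* Write $p+g=\sum_\kappa p_\kappa s^\kappa$, summing over multi-indices with $|\kappa|\le2mK$. Let $p_\kappa^\pm$ be the positive and negative parts of $p_\kappa$. Put $x_\kappa=N\mathbf 1+\kappa$ and
$$
\ell=\sum_\kappa\Big(\frac{c_+p_\kappa^-}{A_+}+\frac{c_-p_\kappa^+}{A_-}+2c_-\rho_0\Big)x_\kappa=N\ell_0\mathbf 1+O(1).
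$$
Here $\ell_0$, the sum of the bracketed terms, is bounded and bounded away from zero. With $e_1,\dots,e_d$ the unit vectors, use the following cells.

| $x$ | $\rho_x$ | $\nu_x$ |
|---|---|---|
| $x_\kappa$ | $p_\kappa^-/A_+$ | $3/4$ |
| $-x_\kappa$ | $p_\kappa^+/A_-$ | $1/4$ |
| $-2x_\kappa$ | $\rho_0$ | $1/4$ |
| $\theta e_i$ | $\ell_i/\{\theta k_+'(0)\}$ | $3/4$ |

The weights are nonnegative and continuous in $g$. Up to an additive constant, $\sum_x\rho_xk_{\nu_x}(b^Tx)$ equals $f=f_1+f_2$, where
$$
\begin{aligned}
f_1(b)&=\sum_\kappa\Big\{\frac{p_\kappa^-}{A_+}r_+(b^Tx_\kappa)+\frac{p_\kappa^+}{A_-}r_-(b^Tx_\kappa)+\rho_0r_-(2b^Tx_\kappa)\Big\},\\
f_2(b)&=\sum_{i=1}^d\ell_i\Big\{\frac{k_+(\theta b_i)-k_+(0)}{\theta k_+'(0)}-b_i\Big\}.
\end{aligned}
$$

*Step 3: a global bound.* Let $\eta_*=\min_\kappa b^Tx_\kappa$. If $\eta_*\ge0$, then (5) and (6) give
$$
f_1(b)\le-e^{-N\mathbf 1^Tb}(p+g)(s(b))+Ce^{-2\eta_*}-\tfrac12\rho_0(1-\delta)e^{-2\eta_*}.
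$$
If $\eta_*<0$, then (6) gives $f_1(b)\le\{C-\rho_0(1-\delta)\}\sigma(2\eta_*)$. In both bounds, $C$ is independent of $N$ and $\rho_0$. Fix $\rho_0>2C/(1-\delta)$. By (8), $f_1<0$ outside $O$.

By (4), $k_+'(\eta)\ge k_+'(0)>0$ for $\eta\le0$, and $k_+'(\eta)\le k_+'(0)$ for $\eta\ge0$. Both comparisons are strict in the limits $\eta\to\mp\infty$. Thus $f_2\le0$, and $f_2$ decreases linearly at infinity. By compactness, for each $N$ and $\theta$ there is $c>0$ such that
$$
f(b)\le-c(1+|b|),\qquad b\notin O. \tag{9}
$$

*Step 4: local approximation.* By (5), in $C^{r+1}(\mathcal C)$,
$$
-e^{N\mathbf 1^Tb}f_1(b)=(p+g)(s(b))+O(N^{r+1}e^{-N/2}).
$$
For fixed $N$, we have $f_2\to0$ in $C^{r+1}(\mathcal C)$ as $\theta\downarrow0$. By Lemma 2 b), in $C^r(\mathcal C)$,
$$
\nabla\sum_x\rho_xq_{\nu_x}(b^Tx)=\frac{q_{3/4}'(0)}{k_+'(0)}\,\ell+O(N^{r+1}e^{-N/2}+N\theta).
$$
Take $N$ large and then $\theta$ small. Then $-e^{N\mathbf 1^Tb}f$ is arbitrarily close to $(p+g)\circ s$. Also, the last gradient, divided by $N\ell_0q'_{3/4}(0)/k_+'(0)$, is arbitrarily close to $\mathbf 1$.

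*Step 5: the trial.* Give $(X,Z)$ the value $(x,\zeta)$ with probability $\varepsilon\rho_x$, and divide the remaining mass equally between $(0,0)$ and $(0,1)$. Take the slope $b=0$ in arm 1 and $b=\Gamma\mathbf 1$ in arm 2. The support of $X$ contains $0$ and all $\theta e_i$, so this is a $\delta$-trial.

Its pooled law is the measure $P^\varepsilon$ of Lemma 2, with
$$
\nu_x=\tfrac14+\tfrac12\phi(\Gamma\mathbf 1^Tx).
$$
As $\Gamma\to\infty$, these numbers tend to the values in the table. By (4), the corresponding functions $k'_{\nu_x}$ converge uniformly on $\mathbb R$. For small $\varepsilon$, the laws $P_1,P_2,\bar P$ lie in $\mathcal U$, which proves a).

Define $c_1=\varepsilon N\ell_0q_{3/4}'(0)/k_+'(0)$ and
$$
\begin{aligned}
G(b)&=-e^{N\mathbf 1^Tb}\big[f(0)+\varepsilon^{-1}\{\bar M(b)-\bar M(0)\}\big],\\
\Phi_j(b)&=\big(\{\bar\mu(b)-\bar\mu(\bar b_j)\}/c_1,\ b_2-j,\ \dots,\ b_d-j\big).
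\end{aligned}
$$
Take $\Gamma$ large and then $\varepsilon$ small. By Lemma 2 a), the square bracket differs from $f(b)$ by an arbitrarily small multiple of $|b|$. So (9) gives $G>0$ outside $O$. By Lemma 2 a) and Step 4, our successive choices also make $G$ and $\Phi_j$ arbitrarily close in $C^{r+1}(\mathcal C)$ to $(p+g)\circ s$ and $\mathbf A(\cdot-\bar b_j)$.

*Step 6: exact matching.* Identify $K$-tuples of jets with elements of $\mathcal P$, as in Step 1. The jets of $G-H_j\circ\Phi_j$ at $\bar b_j$, for $j\le K$, then have the form $g+\mathcal E(g)$. The map $\mathcal E$ is continuous by Lemma 1 b). By Step 5, we can arrange that $\mathcal E(\mathcal B)\subset\frac12\mathcal B$ and that the closeness required in (∗) holds.

Brouwer's theorem, applied to $-\mathcal E$, gives $g\in\mathcal B$ with $g+\mathcal E(g)=0$. For this $g$, the function $G$ vanishes at the points $\bar b_j$. It is positive elsewhere, by (∗) and Step 5. Hence
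$$
\bar M(\bar b_j)-\bar M(b)=\varepsilon e^{-N\mathbf 1^Tb}G(b),
$$
and the $\bar b_j$ are exactly the maximizers of $\bar M$. The numbers $\{\bar\mu(\bar b_j)-\bar\mu(\bar b_1)\}/c_1$ are arbitrarily close to $d(j-1)$, so they can be taken distinct. This proves b) and c).

*Step 7: two further properties.* We record that a sufficiently small $\varepsilon$ in Step 5 also ensures the following, for all $g\in\mathcal B$.

- (P1) Both $P_1$ and $P_2$ are regular, and $\hat\mu(P_1)=\hat\mu(P_2)=\mu_z(\xi^0)$. Moreover, $\limsup_{|b|\to\infty}\bar M(b)/|b|<0$.
- (P2) For the map $\mathcal L$ of (3) at $(\bar P,\bar b_j)$, the vector $\mathcal L\mathbb G_{\bar P}$ has a nonsingular covariance matrix.

The assertion about $\bar M$ follows from (9) and Step 5. An arm with slope $b^\circ$ has law $P^\varepsilon$ with $\nu_x=\phi(x^Tb^\circ)$. By (4), each $k_{\nu_x}$ has a unique maximum at $x^Tb^\circ$, with negative second derivative, and decreases linearly in both directions. The cells $\theta e_i$ have weights bounded below. So $\sum_x\rho_xk_{\nu_x}(b^Tx)$ has a unique nondegenerate maximum at $b^\circ$ and decreases linearly at infinity.

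By Lemma 2 a), for small $\varepsilon$ the profile likelihood of the arm also decreases linearly, and all its maximizers lie in a ball on which its Hessian is negative definite. The maximizer is therefore unique. It is the true parameter, by the information inequality. This proves (P1).

For (P2), take a unit vector $e$. The cells $\theta e_i$ show that $e^TX\{w-\phi(\eta)\}$ has second moment at least $c\varepsilon$ under $\bar P$. Its mean is $O(\varepsilon)$. Since $\bar P(X\ne0)=O(\varepsilon)$, the second term of (3) is at most $C\varepsilon\|h\|$. Finally, $\mathbb E\|\mathbb G_{\bar P}\|^2$ is bounded independently of $\varepsilon$. Hence the standard deviation of $e^T\mathcal L\mathbb G_{\bar P}$ is at least $c'\sqrt\varepsilon-C'\varepsilon>0$. ∎

### Expansions of the estimator

Let $P$ be separated. Outside any neighbourhood of $b_P$, we have $M_P(b)-M_P(b_P)\le-c|b-b_P|$ for some $c>0$. By Lemma 1 c), replacing $P$ by $Q$ changes the left side by at most $C\|Q-P\|\,|b-b_P|$. Hence maximizers of $M_Q$ exist for $Q$ near $P$, and they all tend to $b_P$ as $Q\to P$.

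Let $P_n=P+s_nh_n$ be as in Lemma 1 d), and let $\hat b_n$ maximize $M_{P_n}$. Since $\nabla M_{P_n}(\hat b_n)=0$,
$$
-s_n^{-1}\nabla M_P(\hat b_n)\to\mathcal Lh. \tag{10}
$$

**Lemma 3.** *Let $P$ be regular. Then $|\hat\mu(Q)-\hat\mu(P)|\le C\|Q-P\|$ for every law $Q$ on the sample space. There is a continuous linear map $\mathcal D$ on $\mathbb D$ such that $s_n^{-1}\{\hat\mu(P_n)-\hat\mu(P)\}\to\mathcal Dh$ along the above sequences. If $P$ is an arm or the pooled law of a $\delta$-trial, then $\sigma_P^2:=\operatorname{Var}(\mathcal D\mathbb G_P)>0$.*

*Proof.* The Hessian is invertible, so Lemma 1 c) gives the Lipschitz bound near $P$. Away from $P$ it holds because $0\le\hat\mu\le1$. By (10),
$$
s_n^{-1}(\hat b_n-b_P)\to-\{\nabla^2M_P(b_P)\}^{-1}\mathcal Lh.
$$
Lemma 1 d) and the chain rule then give $\mathcal D$.

For the last claim, let $P^{(s)}$ be the image of $P$ under the time change $y\mapsto y+sy(1-y)$. On each copy of $[0,1)$ that carries mass, $P$ has a density that extends to a smooth positive function on $[0,1]$. Hence $(P^{(s)}-P)/s$ converges in total variation to a measure $h_0=\psi\,dP$, with $\psi$ bounded and $P\psi=0$.

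The likelihood is equivariant under time changes. If $S_u$ is the latency fitted to $P$, it follows that
$$
\mathcal Dh_0=\int_0^1S_u(y\mid z)(1-2y)\,dy>0,
$$
because $S_u$ is strictly decreasing. On the other hand, $h_0=\mathbb E[(\mathbb G_P\psi)\,\mathbb G_P]$. Therefore $\operatorname{Cov}(\mathcal D\mathbb G_P,\mathbb G_P\psi)=\mathcal Dh_0\ne0$. ∎

Now take the trial constructed above with
$$
d=2,\qquad K=1,\qquad r=4k,\qquad H(u,v)=(u^2+v^4)^k .
$$
Its pooled law is separated. Put $\varrho=3/(8k-2)$, which is less than $1/2$, and
$$
\chi(U)=2c_1(4k)^{-3/(4k-1)}\,U_1\,|U_2|^{-(4k-4)/(4k-1)} .
$$

**Lemma 4.** *There is a continuous linear map $U:\mathbb D\to\mathbb R^2$ such that $U(\mathbb G_{\bar P})$ has a nonsingular covariance matrix and the following holds. If laws $P_n$ satisfy $\sqrt n(P_n-\bar P)\to h$ and $U_2(h)\ne0$, then*
$$
n^\varrho\{\hat\mu(P_n)-\hat\mu(\bar P)\}\to\chi(U(h)).
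$$

*Proof.* Let $\Upsilon=\bar M(\bar b_1)-\bar M\circ\Phi_1^{-1}$. By Theorem 1 c), $\Upsilon$ is a smooth positive function times the sum of $H$ and a smooth remainder with zero jet of order $4k$ at the origin. This remainder and its gradient are $O(|(u,v)|^{4k})=O(H)$. Moreover,
$$
\nabla H=2k(u^2+v^4)^{k-1}(u,\,2v^3),
$$
so $H=o(|\nabla H|)$ at the origin. Thus $\nabla\Upsilon=c_2\nabla H+o(|\nabla H|)$ for a constant $c_2>0$.

Put $(u_n,v_n)=\Phi_1(\hat b_n)$, which tends to zero. Equation (10) gives
$$
\sqrt n\,\nabla H(u_n,v_n)\to U(h):=c_2^{-1}\{\Phi_1'(\bar b_1)\}^{-T}\mathcal Lh .
$$
The covariance matrix of $U(\mathbb G_{\bar P})$ is nonsingular by (P2).

Dividing the two coordinates gives $u_n/v_n^3\to2U_1/U_2$. Hence $u_n^2=o(v_n^4)$, and the second coordinate gives $4k\sqrt n\,v_n^{4k-1}\to U_2$. Together these limits yield $n^\varrho c_1u_n\to\chi(U)$. Finally, by Lemma 1 c),
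$$
\hat\mu(P_n)=\bar\mu(\hat b_n)+O(n^{-1/2})=\hat\mu(\bar P)+c_1u_n+O(n^{-1/2}). \qquad ∎
$$

### Proof of Theorem 2

We use two standard facts about empirical processes.

(E1) Suppose that $\|Q_n-P\|\to0$, and let $Q_n^*$ be the empirical measure of $n$ draws from $Q_n$. Then $\sqrt n(Q_n^*-Q_n)$ converges weakly to $\mathbb G_P$, and every moment of its norm is bounded in $n$. To see this, place the copies of $[0,1]$ on the real line and apply the quantile transformation, Donsker's theorem and the Dvoretzky–Kiefer–Wolfowitz inequality.

(E2) Let $\mathbb P_1^\pi,\mathbb P_2^\pi$ be the permuted empirical measures. Given the data, $\sqrt n(\mathbb P_1^\pi-\mathbb P_2^\pi)/2$ converges weakly in probability to $\mathbb G'=\mathbb G_{\bar P}/\sqrt2$. This is the permutation central limit theorem for bounded Donsker classes [16, Theorem 3.7.1]. Together with (E1), it gives
$$
\sqrt n(\mathbb P_1^\pi-\bar P,\ \mathbb P_2^\pi-\bar P)\rightsquigarrow(\mathbb G^0+\mathbb G',\ \mathbb G^0-\mathbb G'),
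$$
where $\mathbb G^0=(\mathbb G_{P_1}+\mathbb G_{P_2})/2$ and the three bridges are independent.

Limits along deterministic sequences are transferred to random samples by the extended continuous mapping theorem [16, Theorem 1.11.1].

a) By (P1), Lemma 3 and (E1), $\sqrt n\,\hat m_z$ converges in distribution to $\mathcal N(0,\sigma_{P_1}^2+\sigma_{P_2}^2)$, and this variance is positive.

Consider deterministic samples whose empirical measures satisfy $\sqrt n(Q_{n,i}-P_i)\to h_i$. By the same results, $\sqrt n$ times a bootstrap replicate of $\hat m_z$ converges to a normal law with variance $\sigma_{P_1}^2+\sigma_{P_2}^2$. Its fourth moments are bounded, by the Lipschitz bound and (E1). Hence $n\hat s^2\to\sigma_{P_1}^2+\sigma_{P_2}^2$ for the exact bootstrap variance. By Chebyshev's inequality, the same limit holds in probability with $B_n\to\infty$ replicates. Transferring this limit to the observed samples proves a).

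b) Put $U^0=U(\mathbb G^0)$ and $U'=U(\mathbb G')$. These vectors are independent, and $U'$ is nondegenerate normal. By Lemma 4 and (E2),
$$
n^\varrho\hat m_z^\pi\rightsquigarrow\chi(U^0+U')-\chi(U^0-U').
$$
Given $U^0$ and $U_2'$, the limit is almost surely an affine function of $U_1'$ with nonzero slope. It therefore has no atoms.

c) Consider deterministic samples with $\sqrt n(Q_{n,i}-\bar P)\to h_i$, for arbitrary $h_1,h_2\in\mathbb D$. Let $W_n$ be $n^\varrho$ times a bootstrap replicate of the estimated difference. By (E1) and Lemma 4,
$$
W_n\rightsquigarrow W=\chi\big(U(h_1+\mathbb G_1)\big)-\chi\big(U(h_2+\mathbb G_2)\big),
$$
where $\mathbb G_1,\mathbb G_2$ are independent copies of $\mathbb G_{\bar P}$.

Each vector $U(h_i+\mathbb G_i)$ has a positive continuous density on $\mathbb R^2$. Since
$$
\frac{2(4k-4)}{4k-1}\ge\frac87>1,
$$
both terms of $W$ have infinite second moments. They are independent, so $\mathbb E(W-W')^2=\infty$ for an independent copy $W'$ of $W$.

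Fix $A>0$. The exact bootstrap variance of $W_n$ is at least
$$
\mathbb E\min\{(W_n-W_n')^2/2,\,A\}\longrightarrow\mathbb E\min\{(W-W')^2/2,\,A\}.
$$
The sample variance of $B_n$ copies of $W_n$ is at least the U-statistic with this bounded kernel. That statistic has variance $O(A^2/B_n)$, so it has the same limit in probability. The limit tends to infinity with $A$. Thus the variance estimate, multiplied by $n^{2\varrho}$, diverges along every such sequence of samples.

By (E2), $n^\varrho\hat s^\pi\to\infty$ in probability. Together with b), this gives $t_n^\pi\to0$ in probability. ∎

### Proof of Corollary 1

By Theorem 2 c) and Markov's inequality, $\Pr(|t_n^\pi|>\gamma\mid\text{data})\to0$ in probability for every $\gamma>0$. So both permutation quantiles tend to zero in probability. By Theorem 2 a), $t_n$ lies between them with probability tending to zero. This is the event that the test accepts, and also the event that the interval contains $m_z=0$. The statement about the Wald test follows directly from Theorem 2 a). ∎

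### Proof of Theorem 3

Keep $p$, $\mathcal B$ and the constants $\rho_0,N,\theta,\Gamma,\varepsilon$ chosen for $H=(u^2+v^4)^k$. In Step 6, replace $H$ by
$$
H^\gamma=H+\gamma(u^2+v^2),\qquad0\le\gamma\le1 .
$$
These polynomials are at least $H$ and have uniformly bounded derivatives on compact sets. So the ball in (∗) can be chosen from the outset to serve all of them.

The replacement changes $\mathcal E$ by $O(\gamma)$, uniformly on $\mathcal B$. For small $\gamma$, Brouwer's theorem therefore still gives a solution $g_\gamma\in\mathcal B$. Choose $\gamma_l\downarrow0$ such that $g_{\gamma_l}$ converges to some $g_0$. By continuity, $g_0$ solves the equation for $H$, and we use it for the trial of Theorem 2.

Let trial $l$ correspond to $g_{\gamma_l}$. Only the covariate probabilities depend on $g$, and they do so continuously. Hence these trials converge in total variation to the trial of Theorem 2. Each has a unique projection, which is nonsingular by Theorem 1 c) because $\gamma_l>0$.

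Fix $l$. By (P1), the laws $P_1$, $P_2$ and $\bar P$ of trial $l$ are all regular. The proof of Theorem 2 a) gives $t_n\rightsquigarrow\mathcal N(0,1)$. The same argument, with both samples centred at $\bar P$, gives $n(\hat s^\pi)^2\to2\sigma_{\bar P}^2>0$ in probability. By Lemma 3 and (E2),
$$
\sqrt n\,\hat m_z^\pi=\mathcal D\{\sqrt n(\mathbb P_1^\pi-\mathbb P_2^\pi)\}+o_P(1),
$$
and the conditional law of the right side converges in probability to $\mathcal N(0,2\sigma_{\bar P}^2)$. Hence the permutation quantiles converge to the standard normal quantiles, and $\alpha_{n,l}\to\alpha$.

For fixed $n$, the rejection probability of a test is continuous in total variation. So $\sup_l\alpha_{n,l}$ is at least the rejection probability in the limiting trial. By Corollary 1, that probability tends to one. ∎

## References

[1] Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* **8**.

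[2] Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* **41**, 484–507.

[3] Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39**, 1–38.

[4] Dobler, D. and Musta, E. (2023). A two-sample comparison of mean survival times of uncured sub-populations, Parts I and II. arXiv:2307.03082. A journal version appeared in *Electron. J. Statist.* **18** (2024), 3107–3169.

[5] Dwivedi, R., Ho, N., Khamaru, K., Jordan, M. I., Wainwright, M. J. and Yu, B. (2018). Singularity, misspecification, and the convergence rate of EM. arXiv:1810.00828.

[6] Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* **47**, 3360–3381.

[7] Ghosh, M., Parr, W. C., Singh, K. and Babu, G. J. (1984). A note on bootstrapping the sample median. *Ann. Statist.* **12**, 1130–1135.

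[8] Hahn, J. and Liao, Z. (2021). Bootstrap standard error estimates and inference. *Econometrica* **89**, 1963–1977.

[9] Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* **36**, 9–21.

[10] Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *J. Amer. Statist. Assoc.* **84**, 1074–1078.

[11] Lu, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. *Ann. Inst. Statist. Math.* **60**, 545–574.

[12] Peng, Y. and Dear, K. B. G. (2000). A nonparametric mixture model for cure rate estimation. *Biometrics* **56**, 237–243.

[13] Radchenko, P. (2008). Mixed-rates asymptotics. *Ann. Statist.* **36**, 287–309.

[14] Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6**, 243–284.

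[15] Sy, J. P. and Taylor, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* **56**, 227–236.

[16] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[17] Wang, X., Liu, K., Balakrishnan, N. and Xu, W. (2026). Likelihood inference for cure models: Theory, computation and application. arXiv:2611.36218.

[18] White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50**, 1–25.
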